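# Sharp Limits on Learning-Rate Tuning for the Projected p-Norm Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer and Gentile showed that the projected $p$-norm algorithm for linear regression, with a learning rate tuned on-line, has square-loss regret at most $4\sqrt{(p-1)L}+O(p)$. Here $L$ is the loss of the comparison vector, and instances and comparison vectors have norm at most one. We ask how far better tuning can lower the constant 4. We consider bounded labels and deterministic rules that keep the rate within the range of the standard analysis. Among nonincreasing rates, 4 is optimal for every $p\ge2$ and every dimension $n\ge2$.

Rates that may increase do better. We study the rules that depend arbitrarily on the past but see only the norm and the loss of the current example. For the Widrow-Hoff update ($p=2$, $n\ge2$) their optimal constant is exactly $2\sqrt2$. It is below 4 for every $p$, and it equals $4-\Theta((\ln p)/p)$ when $p$ is large and $n\ge3p^2$. In this last regime the doubling trick has a smaller constant than every such rule.

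## 1 Introduction

This paper studies how much can be gained by tuning the learning rate of an on-line algorithm whose update is otherwise fixed. The update is that of the self-confident $p$-norm algorithm of Auer and Gentile [AG00] (see also [ACG02]). We first explain the issue informally for the Widrow-Hoff case $p=2$.

### 1.1 A motivating example

Suppose the weight vector $w_t$ is kept in the Euclidean unit ball and the instances have norm at most one. Let $l_t$ be the loss in trial $t$ and $L_T$ the cumulative loss. For nonincreasing rates $\eta_t$, the usual analysis bounds the regret against a unit vector $u$ by

$$\sum_{t\le T}\eta_tl_t+\frac2{\eta_T}.$$

The choice $\eta_t\approx1/\sqrt{L_t}$ makes each term about $2\sqrt{L_T}$, which explains the constant 4.

An adversary can collect both terms. It first leads $w_t$ close to $-u$. It then makes $w_t$ oscillate orthogonally to $u$ for a long time, which yields the first term. Finally it leads $w_t$ across the ball to $u$, which yields the second.

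A learner that may increase its rate has a defense. It can keep the rate small near $-u$ and raise it during the crossing. The adversary can reply by interrupting the crossing and resuming the oscillation. We show that the outcome depends on $p$: the defense saves exactly a factor $\sqrt2$ when $p=2$, and almost nothing when $p$ and the dimension are large.

### 1.2 Tuning the rate versus changing the algorithm

The $p$-norm algorithms come from [GLS97, GL99]. In the units of the abstract, a constant rate tuned with knowledge of $L$ has leading constant $\sqrt2$. For $p=2$, no algorithm does better when labels and dimension are unrestricted [CBLW96]. Without knowledge of $L$, the best constant we know of for the projected update is the 4 of [AG00, Theorem 8]. For $p=2$, later adaptive step sizes for projected gradient descent [SM10] give the same value.

Other updates have smaller constants. The standard analysis of dual averaging [Nes09] gives 2, and mirror descent can be modified to match dual averaging [FHPF22]. In fixed dimension, matrix learning rates give logarithmic regret [Vov97, AW99]. For linear losses on a Euclidean ball with no known gradient bound, the optimal constant over all algorithms is found in [GKO26]. Our question concerns the power of the scalar learning rate alone.

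The closest lower bounds we know treat particular tunings or schedules prescribed in advance. Orabona and Pál [OP18] show that their adaptive mirror descent can fail when the Bregman divergence is unbounded. Prescribed steps for projected gradient descent are studied in [POGD26]. Gravin, Peres and Sivan [GPS17] treat time-dependent rates for multiplicative weights with a known horizon. Our two types of trials adapt their "looping" and "straight-line" primitives, and Theorem 4 combines them in the same order. The main new difficulty here is that the rate may react to the data and move in both directions.

### 1.3 The learning model

Fix $p\ge2$, let $1/p+1/q=1$, and put $k=p-1$. The comparison class is $W=\{u\in\mathbb R^n:\|u\|_q\le1\}$. All examples satisfy $\|x_t\|_p\le1$ and $|y_t|\le Y$, where $Y>0$ is arbitrary but fixed.

Let $f$ be the gradient of $\frac12\|\cdot\|_q^2$. It satisfies $\|f(w)\|_p=\|w\|_q$, and its inverse is given by $f_i^{-1}(\theta)=\operatorname{sign}(\theta_i)|\theta_i|^{p-1}/\|\theta\|_p^{p-2}$. The algorithm starts from $\theta_1=0$. In trial $t$ it sets $w_t=f^{-1}(\theta_t)$, predicts $\hat y_t=w_t\cdot x_t$, and incurs loss $l_t=\frac12r_t^2$, where $r_t=y_t-\hat y_t$. It then updates

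$$\theta_{t+1}=\frac{\theta_t+\eta_tr_tx_t}{\max\{1,\|\theta_t+\eta_tr_tx_t\|_p\}}. \tag{1}$$

We write $l_{u,t}=\frac12(y_t-u\cdot x_t)^2$, and denote cumulative losses by $L_T$ and $L_{u,T}$. With $b_t=(u-w_t)\cdot x_t$,

$$l_t-l_{u,t}=r_tb_t-\tfrac12b_t^2. \tag{2}$$

We use two standard facts. First, $\frac12\|\cdot\|_q^2$ is $(1/k)$-strongly convex with respect to $\|\cdot\|_q$ [BCL94]. Consequently

$$\|f^{-1}(\theta)-f^{-1}(\theta')\|_q\le k\|\theta-\theta'\|_p. \tag{3}$$

Second, the Bregman divergence $d(u,w)=\frac12\|u\|_q^2+\frac12\|w\|_q^2-u\cdot f(w)$ is nonnegative, and for all $u\in W$,

$$d(u,w_{t+1})\le d(u,w_t)-\eta_tr_tb_t+\tfrac k2\eta_t^2r_t^2. \tag{4}$$

See [AG00, Lemmas 3 and 6 and the proof of Theorem 9].

### 1.4 Two classes of tuning rules

A *rule* chooses $\eta_t$ as a deterministic function of the first $t$ examples, subject to

$$0\le\eta_t\le\frac1{k\|x_t\|_p^2}. \tag{5}$$

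This is the range of rates in [AG00, Lemma 5], together with its upper end. For $p=2$ the upper end fits the current example exactly before projection. Trials with $r_tx_t=0$ cause no update, and their rates are ignored. We consider two classes.

- A rule is *nonincreasing* if $\eta_1\ge\eta_2\ge\cdots$ on every sequence. It may inspect the whole current example.
- A rule is *direction-blind* if it depends on the current example only through $\|x_t\|_p$ and $l_t$. Its dependence on the past is unrestricted.

The self-confident rule of [AG00, Figure 2] belongs to both classes. We say that a rule *achieves* $c\ge0$ if there is a constant $C\ge0$ such that

$$L_T\le L_{u,T}+c\sqrt{kL_{u,T}}+C \tag{6}$$

for all sequences, all $T$ and all $u\in W$. The rule and $C$ may depend on $p$, $n$ and $Y$. Our results on the infimum of the achievable constants are as follows.

| Rules | Range | Optimal constant | Theorems |
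|---|---|---|---|
| nonincreasing | $p\ge2$, $n\ge2$ | $4$ | 4 |
| direction-blind | $p=2$, $n\ge2$ | $2\sqrt2$ | 1, 5 |
| direction-blind | $p>2$, $n\ge2$ | in $[2\sqrt2,4)$ | 1, 5 |
| direction-blind | $p\to\infty$, $n\ge3p^2$ | $4-\Theta((\ln p)/p)$ | 1, 6 |

## 2 A non-monotone self-confident rule

In this section we multiply the self-confident rate by a factor measuring how well $w_t$ agrees with a regularized least-squares solution. Put

$$\nu=\frac1{2k},\qquad \kappa=1-\nu,\qquad B=\frac2{\sqrt\kappa},\qquad \mu=\max_{x\ge0}\,(x^\nu-x^\kappa).$$

For $\varepsilon\in(0,1)$ and $u,w\in W$ define

$$A(u,w)=\varepsilon+\tfrac12\big(1+\|u\|_q^2-d(u,w)\big),\qquad \Phi(u,w)=B\,A(u,w)^\kappa+\varepsilon\|u\|_q^2.$$

For instance, if $p=2$ and $\|w\|_2=1$, then $A(u,w)=\varepsilon+\frac14\|u+w\|_2^2$. The rule is shown in Figure 1. A related device appears in [BNR23], where a nonlinear function of the entropy produces a state-dependent rate for exponential weights.

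> **Parameters:** $\varepsilon\in(0,1)$ and $L_{\rm init}>0$.
>
> For $t=1,2,\dots$:
>
> 1. Let $s_t=\sqrt{k(L_{\rm init}+L_{t-1})}$.
> 2. Let $u_t$ minimize $L_{u,t-1}+s_t\Phi(u,w_t)$ over $u\in W$.
> 3. Predict $w_t\cdot x_t$, and apply (1) with $\eta_t=A(u_t,w_t)^\nu/(\sqrt\kappa\,s_t)$.

*Figure 1: The non-monotone rule. The vector $u_t$ is used only to set the rate.*

**Theorem 1.** *Let $\bar c_p=B(1+\mu)$. For all $p\ge2$, $Y>0$ and $\varepsilon\in(0,1)$ there is an $L_{\rm init}$ for which Figure 1 defines a direction-blind rule achieving $\bar c_p+5\varepsilon$. Neither $L_{\rm init}$ nor the constant $C$ in (6) depends on $n$. Moreover,*

$$\bar c_2=2\sqrt2,\qquad \bar c_p<4\ \text{ for all }p,\qquad \bar c_p=4-\frac{\ln p}p+O\Big(\frac1p\Big).$$

For example, $\bar c_3\approx3.20$ and $\bar c_4\approx3.36$. Unlike the rule of [AG00], this one uses the bounds on instances and labels, and it solves a convex program in each trial.

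### 2.1 Analysis of the rule

One rate has to serve all comparison vectors at once. The following lemma, proved in the appendix, implies that only those close to $u_t$ matter.

**Lemma 2.** *Fix $w\in W$. On $W$, the function $A(\cdot,w)$ takes values in $[\varepsilon,1+\varepsilon]$ and is 1-Lipschitz with respect to $\|\cdot\|_q$. The function $A(\cdot,w)^\kappa$ is convex.*

Define

$$F_t(u)=L_{t-1}-L_{u,t-1}-s_t\Phi(u,w_t),\qquad V_t=\max_{u\in W}F_t(u)=F_t(u_t).$$

Fix a trial $t$ and a vector $u\in W$. Drop the index $t$ from $s,r,b,\eta$, and write

$$A=A(u,w_t),\quad A_*=A(u_t,w_t),\quad \delta=\|u-u_t\|_q,\quad D=s_{t+1}-s_t.$$

In this subsection, constants in $O(\cdot)$ depend only on $p$, $Y$ and $\varepsilon$. We can make $s$ as large as needed by increasing $L_{\rm init}$. In particular, we can ensure (5).

Both $L_{u,t-1}$ and $A(u,w_t)^\kappa$ are convex in $u$. The strong convexity of $\|\cdot\|_q^2$ therefore gives

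$$F_t(u)\le V_t-\varepsilon s\delta^2/k. \tag{7}$$

We have $|r|\le Y+1$, $|b|\le2$ and $kr^2/2=2sD+D^2$. Hence $D=O(1/s)$ and

$$\tfrac k2\eta r^2=BA_*^\nu D+O(D/s). \tag{8}$$

By (4), $A(u,w_{t+1})\ge A+\xi$, where $\xi=\frac\eta2\big(rb-\frac k2\eta r^2\big)$. Note that $|\xi|=O((|b|+D)/s)$, so $|\xi|\le\varepsilon/2$ for large $s$.

Put $\rho=(A_*/A)^\nu$. Lemma 2 gives $\rho=1+O(\delta)$. The rate is chosen so that $sB\kappa A^{-\nu}\eta/2=\rho$. A Taylor expansion of $x^\kappa$ at $A$, followed by (8), yields

$$\begin{aligned}
s\big(\Phi(u,w_{t+1})-\Phi(u,w_t)\big)&\ge\rho\big(rb-\tfrac k2\eta r^2\big)-O(s\xi^2)\\
&\ge rb-BA_*^\nu D-O\big(\delta|b|+b^2/s+D\delta+D/s\big).
\end{aligned}$$

We also have

$$D\,\Phi(u,w_{t+1})\ge DB(A+\xi)^\kappa\ge BA_*^\kappa D-O(D\delta+D/s).$$

The two left-hand sides add up to $s_{t+1}\Phi(u,w_{t+1})-s_t\Phi(u,w_t)$. Using (2) and $A_*^\nu-A_*^\kappa\le\mu$, we obtain

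$$F_{t+1}(u)-F_t(u)\le B\mu D-\tfrac12b^2+O\big(\delta|b|+b^2/s+D\delta+D/s\big).$$

The term $O(\delta|b|)$ is at most $\frac14b^2+O(\delta^2)$. Also, $D\delta\le\delta^2+O(D/s)$. Together with (7) this gives

$$F_{t+1}(u)\le V_t+\big(B\mu+O(1/s)\big)D-\big(\tfrac14-O(1/s)\big)b^2-\big(\varepsilon s/k-O(1)\big)\delta^2.$$

For large $L_{\rm init}$ it follows that $V_{t+1}\le V_t+(B\mu+\varepsilon)(s_{t+1}-s_t)$. Now $V_1\le0$, and $\Phi\le B(1+\varepsilon)+\varepsilon\le B+4\varepsilon$. Thus, with $c=\bar c_p+5\varepsilon$,

$$L_T-L_{u,T}\le c\sqrt{k(L_{\rm init}+L_T)}. \tag{9}$$

Solving this quadratic inequality gives $\sqrt{L_{\rm init}+L_T}\le\sqrt{L_{\rm init}+L_{u,T}}+c\sqrt k$. Substituting into (9) proves (6) with $C=c\sqrt{kL_{\rm init}}+c^2k$.

It remains to evaluate $\bar c_p$. If $p=2$, then $\nu=\kappa=\frac12$ and $\mu=0$. If $p>2$, differentiation gives

$$\mu=\frac{1-2\nu}{1-\nu}\Big(\frac\nu{1-\nu}\Big)^{\nu/(1-2\nu)}.$$

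Dropping the last factor and applying Bernoulli's inequality, we get $\bar c_p\le4(1-\frac32\nu)/(1-\nu)^{3/2}<4$. Finally, $\mu=1+\nu\ln\nu+O(\nu)$ as $\nu\to0$, which gives the stated expansion. The proof of Theorem 1 is complete. □

## 3 Lower bounds for tuning rules

Our three lower bounds share one construction. Suppose a rule achieves $c$. Fix $\varepsilon\in(0,1/20]$, and choose $0<\sigma\le\min\{\varepsilon^3,Y/3\}$ so small that

$$\Big(\frac{\varepsilon-\sigma}{\varepsilon+\sigma}\Big)^{p-2}\ge1-\varepsilon. \tag{10}$$

Put $\beta=\varepsilon\sigma$, $K=(1-\varepsilon)k$ and $\psi(b)=b-b^2/(2\sigma)$.

Every example will have $\|x_t\|_p=1$ and $y_t=\hat y_t+\sigma$. The step length is then $h_t=\sigma\eta_t$, and $h_t\le\sigma/k$ by (5). For a direction-blind rule, the adversary knows $h_t$ before choosing $x_t$. Since rules are deterministic, the whole sequence can be computed in advance.

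Call $\psi(b_t)$ the *gain* of trial $t$ for $u$, and let $G_T(u)$ be the total gain. By (2), $L_T-L_{u,T}=\sigma G_T(u)$. Inequality (6) implies $L_T-L_{u,T}\le c\sqrt{kL_T}+C$, and here $L_T=\sigma^2T/2$. Hence

$$G_T(u)\le\gamma\sqrt T+C/\sigma,\qquad\text{where }\gamma=c\sqrt{k/2}. \tag{11}$$

Call a vector *symmetric* if its first two coordinates are equal. Let

$$e_\pm=2^{-1/p}(1,\pm1,0,\dots,0),\qquad u_+=2^{-1/q}(1,1,0,\dots,0).$$

Write $\theta_t=\zeta_t+\phi_te_-$ with $\zeta_t$ symmetric, and let $z_te_+$ be the part of $\zeta_t$ in the first two coordinates. Let $\chi_t=-1$ if $\phi_t\ge0$ and $\chi_t=1$ otherwise. We use two types of trials.

- A *loop* has $x_t=\chi_te_-$.
- A *push* along a symmetric vector $v$ with $\|v\|_p=1$ has $x_t=\alpha\chi_te_-+\beta v$, where $\alpha\in(0,1]$ makes $\|x_t\|_p=1$.

Such an $\alpha$ exists by continuity, because $\beta<1$ and $\|e_-+\beta v\|_p=\|-e_-+\beta v\|_p\ge1$. As long as the projection in (1) is inactive, a loop leaves $\zeta_t$ unchanged and a push adds $\beta h_tv$ to it. In particular, a push moves $\zeta_t$ by at most $\varepsilon$. The next lemma is proved in the appendix.

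**Lemma 3.** *Let $u\in W$ be symmetric. The following hold as long as the projection is inactive.*

*(a) $|\phi_t|\le\sigma/k$, $\ \|w_t-f^{-1}(\zeta_t)\|_q\le\sigma$, and $|y_t|\le Y$.*

*(b) A push along $v$ gains at least $b'-\varepsilon|b'|$, where $b'=\beta(u-w_t)\cdot v$.*

*(c) Every loop has nonnegative gain. Suppose trials $t$ and $t+1$ are loops, and in both of them*

$$|z|>\sigma\quad\text{and}\quad\big((|z|-\sigma)/\|\theta\|_p\big)^{p-2}\ge1-\varepsilon. \tag{12}$$

*Then their gains sum to at least $\psi(Kh)$ for every $h\in[0,h_t]$.*

### 3.1 Two dimensions

Here we push only along $\pm e_+$, so that $\zeta_t=z_te_+$. We always keep $|z_t|\le1-\varepsilon$, so the projection is inactive. By (10), condition (12) holds whenever $|z_t|\ge\varepsilon$. Since $f^{-1}(ze_+)=zu_+$, Lemma 3(a,b) shows that a push along $e_+$ gains at least

$$(1-\varepsilon)\beta(1-\varepsilon-z_t) \tag{13}$$

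for $u_+$.

Every sequence begins with a *loading phase*: push along $-e_+$ until $z_t\le-1+2\varepsilon$. By the mirror image of (13), each of these pushes gains at least $(1-\varepsilon)\beta\varepsilon$ for $-u_+$. So (11) forces the phase to end after a finite number $T_0$ of trials. At that point $z\in[-1+\varepsilon,-1+2\varepsilon]$. In the next two proofs, all gains are for $u_+$.

**Theorem 4.** *Let $p\ge2$ and $n\ge2$. If a nonincreasing rule achieves $c$, then $c\ge4$.*

*Proof.* Consider the sequence that loops forever after loading, and let $a=\liminf h_t\sqrt t$. By Lemma 3(c),

$$G_T\ge\tfrac12\sum_{T_0<t<T}\psi(Kh_t)-O(1).$$

Hence $a$ is finite by (11), and $G_T\ge(Ka-o(1))\sqrt T$.

Let $a'>a$. There are arbitrarily large $T$ for which $h_T\le h$, where $h=a'/\sqrt T$. After such a trial $T$, stop looping and make $m=\lfloor(2-4\varepsilon)/(\beta h)\rfloor$ pushes along $e_+$. Their step lengths are at most $h$, because the rule is nonincreasing. After $i\le m$ of them we therefore have

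$$z\le-1+2\varepsilon+i\beta h\le1-2\varepsilon.$$

By (13), these pushes gain at least

$$(1-\varepsilon)\beta\sum_{i=0}^{m-1}(2-3\varepsilon-i\beta h)\ \ge\ (1-\varepsilon)^2\beta m\ \ge\ \frac\Delta h-1,$$

where $\Delta=(1-\varepsilon)^2(2-4\varepsilon)$. Since $m=O(\sqrt T)$, inequality (11) at time $T+m$ gives $\gamma\ge Ka+\Delta/a'$ in the limit. Letting $a'\downarrow a$ shows that $a>0$ and $\gamma\ge2\sqrt{K\Delta}$. As $\varepsilon\to0$ we get $\gamma\ge2\sqrt{2k}$, that is, $c\ge4$. □

Thus the leading constant of [AG00, Theorem 8] cannot be lowered by any nonincreasing rule. Against a rule that can raise its rate, the adversary advances only when the rate is small.

**Theorem 5.** *Let $p\ge2$ and $n\ge2$. If a direction-blind rule achieves $c$, then $c\ge2\sqrt2$.*

*Proof.* Fix a threshold $h>0$ with $Kh\le\varepsilon^2\beta$, and let $\tau=\psi(Kh)$. Then $(1-\varepsilon)Kh\le\tau\le\varepsilon^2\beta$.

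After loading, push along $e_+$ if $h_t\le h$ or $|z_t|<\varepsilon$, and loop otherwise. Stop as soon as $z_t\ge1-2\varepsilon$. Before stopping we have $1-\varepsilon-z_t\ge\varepsilon$. So by (13), each push gains at least

$$\tau+(1-2\varepsilon)\beta(1-\varepsilon-z_t).$$

Credit each push with $\tau$ and each loop with its own gain. By Lemma 3(c), any two consecutive trials have total credit at least $\tau$. The first $m$ trials after loading therefore gain at least

$$\frac\tau2(m-1)+(1-2\varepsilon)\sum_{\text{pushes}}\beta(1-\varepsilon-z_t). \tag{14}$$

This grows linearly in $m$, so (11) forces the sequence to stop. From now on let $m$ be the number of trials between loading and stopping.

Comparing a left Riemann sum with its integral gives

$$\sum_{\text{pushes}}(1-\varepsilon-z_t)(z_{t+1}-z_t)\ge\int_{-1+2\varepsilon}^{1-2\varepsilon}(1-\varepsilon-z)\,dz\ge2-6\varepsilon.$$

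Pushes with $|z_t|<\varepsilon$ contribute at most $3\varepsilon$ to this sum. All other pushes satisfy $z_{t+1}-z_t\le\beta h$. The last term of (14) is thus at least $(1-2\varepsilon)(2-9\varepsilon)/h\ge(2-13\varepsilon)/h$.

The loading phase does not depend on $h$. For small $h$, its contribution and the other additive constants in (11) and (14) total at most $\varepsilon/h$. Hence

$$\gamma\sqrt m\ \ge\ \tfrac12(1-\varepsilon)Khm+\frac{2-14\varepsilon}h\ \ge\ (1-\varepsilon)\sqrt{2(2-14\varepsilon)km}.$$

As $\varepsilon\to0$ we get $\gamma\ge2\sqrt k$, that is, $c\ge2\sqrt2$. □

Theorems 1 and 5 together settle the Widrow-Hoff case.

### 3.2 Large $p$

When $p$ is large, a coordinate of $\theta$ can travel almost from $-1$ to $1$ while carrying negligible weight in $w$. The adversary can therefore prepare many crossings at once. If the rule obstructs one by raising its rate, the adversary profits from the high rate and later tries another.

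**Theorem 6.** *There are absolute constants $p_0$ and $C_0$ with the following property. If $p\ge p_0$, $n\ge3p^2$, and a direction-blind rule achieves $c$, then*

$$c\ge4-C_0\frac{\ln p}p.$$

*Proof.* Put

$$\varepsilon=1/p,\quad N=\lceil2p^2\rceil,\quad \ell=p^{-6/p},\quad \Delta=2\ell-\varepsilon,\quad \lambda=\sqrt{K\Delta},\quad \omega=p^{-5}.$$

For $j=1,\dots,N$, let $v_j$ be the unit vector of coordinate $j+2$. We call this coordinate *probe $j$*.

**Preparation.** Run the loading phase. From then on $z$ stays fixed, with $|z|^p\in[1/16,1/e]$, and we keep every probe coordinate of $\theta_t$ in $[-\ell,\ell]$. Consequently

$$(|z|-\sigma)^p\le\|\theta_t\|_p^p\le(|z|+\sigma)^p+3p^{-4}.$$

Since $\sigma\le p^{-3}$, both bounds equal $|z|^p(1+O(p^{-2}))$. For large $p$, the projection is therefore inactive, condition (12) holds, and

$$|w_t\cdot v_j|\le\ell^{p-1}/\|\theta_t\|_p^{p-2}\le\omega.$$

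By Lemma 3(b), a push along $v=\pm v_j$ gains at least $(1-2\varepsilon)\beta$ for $u=v$. It gains at least $-2\beta\omega$ for every symmetric $u\in W$ with $u\cdot v=0$.

For each $j$ in turn, push along $-v_j$ until probe $j$ lies in $[-\ell,-\ell+\varepsilon]$. This takes finitely many trials, by (11) applied to $u=-v_j$. Each probe can now move up by $\Delta$ without leaving $[-\ell,\ell]$.

**The blocks.** Choose $S_0$ large and loop until trial $\lfloor S_0^2\rfloor$. Until the last display of the proof, $O(\cdot)$ refers to $S_0\to\infty$ with everything else fixed. Define

$$S_j=\frac{S_0}{(1-\varepsilon)^j},\qquad a_j=j\varepsilon^2,\qquad H_j=\frac{\lambda(a_{j-1}+\varepsilon)}{KS_{j-1}},\qquad m_j=\Big\lfloor\frac\Delta{\beta H_j}\Big\rfloor.$$

Note that $\Delta/H_j=\lambda S_{j-1}/(a_{j-1}+\varepsilon)$.

For $j=1,\dots,N$, block $j$ consists of the trials with $S_{j-1}^2<t\le S_j^2$. In this block, push along $v_j$ if $h_t\le H_j$, and loop otherwise. If the block reaches $m_j$ pushes, stop the whole sequence. Otherwise call the block *complete*. In either case probe $j$ moves by at most $\beta H_jm_j\le\Delta$.

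**Gain in complete blocks.** A complete block $j$ has fewer than $m_j=O(S_0)$ pushes. It therefore contains $S_j^2-S_{j-1}^2-O(S_0)$ pairs of consecutive loops. By Lemma 3(c), each pair gains at least $\psi(KH_j)=KH_j-O(S_0^{-2})$. Each loop lies in at most two pairs, and $H_j=O(1/S_0)$. Up to an $O(1)$ term, the loops of the block thus gain at least

$$\tfrac12KH_j(S_j^2-S_{j-1}^2)\ \ge\ \lambda(a_{j-1}+\varepsilon)(S_j-S_{j-1})\ =\ \lambda(a_jS_j-a_{j-1}S_{j-1}).$$

The equality uses $S_j-S_{j-1}=\varepsilon S_j$.

Suppose the first $j$ blocks are complete, and let $u\in W$ vanish on the first $j+2$ coordinates. The pushes in these blocks reduce the gain for $u$ by at most

$$2\omega\sum_{i\le j}\frac\Delta{H_i}\le\frac{2\omega N}\varepsilon\,\lambda S_j\le\varepsilon\lambda S_j.$$

Hence, at the end of block $j$,

$$G(u)\ge\lambda(a_j-\varepsilon)S_j-O(1). \tag{15}$$

This also holds for $j=0$.

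**Conclusion.** Suppose the sequence stops in block $j$. Take $u=v_j$ and put $x=a_{j-1}+\varepsilon$. We apply (15) to the first $j-1$ blocks and add the gain of the $m_j$ pushes. The loops of block $j$ have nonnegative gain, so

$$G(v_j)\ \ge\ \lambda S_{j-1}\Big(x-2\varepsilon+\frac{1-2\varepsilon}x\Big)-O(1)\ \ge\ (2-8\varepsilon)\lambda S_j-O(1).$$

Here we used $x+(1-2\varepsilon)/x\ge2-4\varepsilon$ and $S_{j-1}=(1-\varepsilon)S_j$. At most $S_j^2$ trials have taken place.

If instead all $N$ blocks are complete, then $a_N\ge2$, and (15) gives $G(0)\ge(2-\varepsilon)\lambda S_N-O(1)$ after at most $S_N^2$ trials.

In both cases (11) gives $\gamma\ge(2-8\varepsilon)\lambda-O(1/S_0)$. Letting $S_0\to\infty$, we obtain

$$c\ \ge\ (2-8\varepsilon)\sqrt{2(1-\varepsilon)(2\ell-\varepsilon)}\ =\ 4-O\Big(\frac{\ln p}p\Big).\qquad\square$$

For large $n$, Theorem 6 covers the choice $p=2\ln n$, which makes the algorithm resemble EG [GL99]. We compare it with the following routine form of the doubling trick, proved in the appendix.

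**Proposition 7.** *For all $p\ge2$ and all $n$, update (1) with restarts from $\theta=0$ and a constant rate between restarts can be tuned on-line to satisfy (6) with $c=2+\sqrt2$.*

Since $2+\sqrt2<3.42$, restarting beats every nonincreasing rule whenever $n\ge2$. For large $p$ and $n\ge3p^2$ it also beats every direction-blind rule. So the advantage over the doubling trick that [AG00] found for Weighted Majority is reversed in these cases. The proofs show why: the adversary positions the weight vector early, at negligible cost, and a restart erases that position.

## 4 Conclusions and open problems

For the projected $p$-norm update, self-confident tuning has the best leading constant among nonincreasing rules. With bounded labels, direction-blind rules improve on it by exactly a factor $\sqrt2$ at $p=2$. In high dimension their advantage vanishes at the rate $(\ln p)/p$.

We have not determined the exact constant for a fixed $p>2$, and it would be interesting to know how close $\bar c_p$ is to it. Theorem 1 uses the label bound to absorb its error terms into the curvature of the loss, and we make no such claim for unbounded labels. Our lower bounds do not cover randomized rules, rates outside (5), or non-monotone rules that see the direction of the current update.

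## A Appendix

### Proof of Lemma 2

Let $\theta=f(w)$ and $R=\|u\|_q$, and put

$$Q(u)=4A(u,w)=4\varepsilon+2-\|\theta\|_p^2+R^2+2u\cdot\theta.$$

Hölder's inequality gives $Q\ge4\varepsilon+(R-\|\theta\|_p)^2+2(1-\|\theta\|_p^2)\ge4\varepsilon$. The upper bound on $A$ follows from $d\ge0$. Both $R^2$ and $2u\cdot\theta$ are 2-Lipschitz on $W$, which gives the Lipschitz claim.

For convexity, suppose first that all coordinates of $u$ are nonzero, and differentiate in a direction $v$. Let $\mathrm E$ denote expectation under the probabilities $\pi_i=|u_i|^q/R^q$, and put

$$X_i=\frac{Rv_i}{u_i},\qquad Z_i=\frac{\theta_iu_i}{R\pi_i}.$$

Direct calculation gives

$$R'=\mathrm EX,\qquad RR''=(q-1)\operatorname{Var}X,\qquad u\cdot\theta=R\,\mathrm EZ,\qquad v\cdot\theta=\mathrm E[XZ].$$

Moreover $\mathrm E|Z|^p=\|\theta\|_p^p\le1$, so $\mathrm EZ^2\le1\le2-\|\theta\|_p^2$. Since $q-1=1/k\le1$, it follows that

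$$Q\ge\mathrm E(R+Z)^2,\qquad Q'=2\,\mathrm E[X(R+Z)],\qquad Q''\ge\tfrac2k\,\mathrm EX^2.$$

By the Cauchy-Schwarz inequality, $(Q')^2\le2kQQ''$. Therefore

$$(Q^\kappa)''=\kappa Q^{\kappa-2}\big(QQ''-\nu(Q')^2\big)\ge0.$$

Consider a segment on which no coordinate vanishes identically. There $Q^\kappa$ is continuously differentiable, and the calculation applies at all but finitely many points. So $Q^\kappa$ is convex on such segments, and by continuity on all segments in $W$. □

### Proof of Lemma 3

Regard a loop as a trial with $\alpha=1$ and $v=0$.

(a) The choice of $\chi_t$ gives $|\phi_{t+1}|=\big||\phi_t|-\alpha h_t\big|\le\max\{|\phi_t|,h_t\}$. The first claim follows by induction, and the second follows from (3). Since $f^{-1}(\zeta_t)$ is symmetric, $|w_t\cdot e_-|\le\sigma$. Thus $|y_t|\le(\sigma+\beta)+\sigma\le Y$.

(b) The number $w_t\cdot e_-$ has the sign of $\phi_t$, and $u\cdot e_-=0$. Hence

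$$b_t=\alpha|w_t\cdot e_-|+b'\in[b',b'+\sigma].$$

We have $|b'|\le2\varepsilon\sigma\le\sigma/2$, so $b_t\in[b',2\sigma-b']$. The parabola $\psi$ is concave and symmetric about $\sigma$. Therefore $\psi(b_t)\ge\psi(b')\ge b'-\varepsilon|b'|$.

(c) In a loop, $b_t=|w_t\cdot e_-|\in[0,\sigma]$. On this interval $\psi$ is increasing and concave, with $\psi(0)=0$. In particular, the gain is nonnegative. Under (12), the mean value theorem gives

$$b_t=\frac{(|z_t|+|\phi_t|)^{p-1}-(|z_t|-|\phi_t|)^{p-1}}{2\|\theta_t\|_p^{p-2}}\ge K|\phi_t|,$$

and likewise $b_{t+1}\ge K|\phi_{t+1}|$. Since $|\phi_{t+1}-\phi_t|=h_t$, we get $b_t+b_{t+1}\ge Kh$.

The case $h=0$ is trivial. Otherwise $0<Kh\le\sigma$, and $\psi(b)\ge\min\{1,b/(Kh)\}\,\psi(Kh)$ for all $b\in[0,\sigma]$. Adding this inequality for $b_t$ and $b_{t+1}$ proves the claim. □

### Proof of Proposition 7

Let $\rho=1+\sqrt2$, so that $\rho^2-1=2\rho$ and $(\rho+1)/(\rho-1)=\rho$. Trial $t$ belongs to run $j\ge0$ if

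$$\rho^{2j}\le1+L_{t-1}/k<\rho^{2j+2}.$$

Run $j$ starts from $\theta=0$ and uses the rate $\rho^{-j}/(2k)$. Let $L^{(j)}$ be the algorithm's loss in this run. By (2), (4) and $d(u,0)\le\frac12$, the regret in the run is at most $k\rho^j+\frac12\rho^{-j}L^{(j)}$.

Let trial $T$ belong to run $J$, and write $1+L_{T-1}/k=x^2\rho^{2J}$ with $1\le x<\rho$. A single loss is at most $M=\frac12(Y+1)^2$. Hence

$$L^{(j)}\le2k\rho^{2j+1}+M\quad(j<J),\qquad L^{(J)}\le k(x^2-1)\rho^{2J}+M.$$

Summing over the runs gives

$$L_T-L_{u,T}\ \le\ k\rho^J\Big(\rho+\frac{1+x^2}2\Big)+M\ \le\ (\rho+1)kx\rho^J+M.$$

The second inequality is equivalent to $(x-1)(x-2\rho-1)\le0$. The right-hand side is at most $(2+\sqrt2)\sqrt{k(k+L_T)}+M$. Solving for $L_T$ as after (9) gives (6). □
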